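# Equilibria for Sets of Probabilities by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Grünwald and Halpern in which a bookie picks a distribution from a closed set $\mathcal P$ and an agent picks a decision rule. Their main theorem says that the game has an equilibrium in which the bookie mixes finitely many distributions, and that the agent's equilibrium rules are minimax optimal. Their proof combines a minimax theorem with Carathéodory's theorem. We give a proof that uses neither. It is one short induction, whose step mixes a rising line with a falling line to get a horizontal one. One equality in the published statement can fail when $\mathcal P$ is not convex. We prove a corrected equality for all closed $\mathcal P$, and determine exactly when the published one holds.

## 1 Introduction

Suppose that an agent must act after observing a random variable $X$, knowing only that the true distribution lies in a set $\mathcal P$. Why should she minimize her worst-case expected loss? Grünwald and Halpern [2007, 2011] (GH from now on) answer with a game against a bookie who selects the distribution. Their Theorem 3.1 says that this game has a Nash equilibrium in which the bookie's strategy has finite support, and that every such equilibrium has the agent using a minimax-optimal rule. This theorem is the basis of their game-theoretic account of updating, and it is the one we prove here.

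Since $\mathcal P$ need be neither finite nor convex, there seem to be two things to prove: that an equilibrium exists, and that finitely many distributions suffice for it. GH treat them separately. They apply a minimax theorem of Grünwald and Dawid [2004] to the closed convex hull of $\mathcal P$. They then use the fact, a consequence of Carathéodory's theorem, that every point of this hull is a finite mixture of members of $\mathcal P$. Finite-support results of this kind are classical [Bohnenblust, Karlin, and Shapley 1950; Blackwell and Girshick 1954].

Substituting an elementary proof of the minimax theorem still leaves two tasks. The very short proofs of Loomis [1946] (see von Stengel [2024]) and Voorneveld [2024] concern matrix games, that is, finite $\mathcal P$. Passing to infinite $\mathcal P$ takes a limit, after which finite support has to be recovered. The proofs of Kneser [1952] and Komiya [1988] allow infinite strategy sets, but ask for a set that is both compact and convex. To apply them here, one first shows that the finite mixtures of members of $\mathcal P$ form a compact set, which is again done by Carathéodory's theorem.

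We show that one induction does both tasks. Its ingredients are old. Adding the opponent's strategies one at a time, while restricting to a level set, is the scheme of Kneser and Komiya, whose proofs are the closest to ours. The use of connectedness goes back to von Neumann [1928], and was developed by Terkelsen [1972] and Joó [1980], among others. Cancelling a positive slope against a negative one is the Fourier–Motzkin step on which Voorneveld's proof is built.

What we add is the observation that each round of such an induction needs to mix only *two* distributions. So the induction need not take place in a convex set. It can start in $\mathcal P$ itself, and allow one more two-point mixture in each round. The sets that arise are plainly compact, and their members are finite mixtures by construction. Carathéodory's theorem drops out, and nothing has to be put in its place. The minimax half needs no separating hyperplane, fixed point, derivative, or approximate equilibrium. We use only basic facts about compact sets and the connectedness of $[0,1]$.

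Section 2 fixes notation. Section 3 states the theorem and explains the correction that the published statement needs. Section 4 discusses what the argument gains and what it gives up. The complete proof is in the appendix.

## 2 Notation and Definitions

**Preliminaries:** The random variables $X$ and $Y$ take values in finite nonempty sets $\mathcal X$ and $\mathcal Y$. We write $\Delta(S)$ for the distributions on a finite set $S$. As in GH, $\mathcal P$ is a nonempty closed, hence compact, subset of $\Delta(\mathcal X\times\mathcal Y)$. A *mixture* is a finite convex combination, and $\operatorname{conv}\mathcal P$ is the set of mixtures of members of $\mathcal P$.

**Loss Functions and Decision Rules:** The agent has a finite nonempty set $\mathcal A$ of actions and a loss function $L:\mathcal Y\times\mathcal A\to\mathbb R$. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$. It is *deterministic* if every $\delta(x)$ is a point mass. The rules form a compact convex set $\mathcal D$. Let
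$$L_\delta(x,y)=\sum_{a\in\mathcal A}\delta(x)(a)\,L(y,a).$$
The expected loss $E_{\Pr}[L_\delta]$ is jointly continuous in $\Pr$ and $\delta$, and affine in each.

**Best and Worst Cases:** Define
$$B(\Pr)=\min_{\delta\in\mathcal D}E_{\Pr}[L_\delta],\qquad W(\delta)=\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta],\qquad V=\min_{\delta\in\mathcal D}W(\delta).$$
The first minimum is attained by a deterministic rule: at each $x$, take an action $a$ minimizing $\sum_y\Pr(x,y)L(y,a)$. Thus $B$ is a minimum of finitely many linear functions, and so is continuous. The other two extrema are attained by compactness. Here $W$ is continuous because $|W(\delta)-W(\delta')|\le\max_{x,y}|L_\delta(x,y)-L_{\delta'}(x,y)|$. A rule $\delta$ is *a priori minimax optimal* if $W(\delta)=V$.

## 3 Equilibria of the Two Games

In the *$\mathcal P$-game*, the bookie secretly selects $\Pr\in\mathcal P$, and $(x,y)$ is drawn from $\Pr$. The agent sees $x$, takes an action $a$, and pays the bookie $L(y,a)$. A strategy for the agent is a rule $\delta$, and a strategy for the bookie is a distribution $\pi$ over $\mathcal P$. The pair is a *Nash equilibrium* if neither player gains by deviating alone. If $\pi$ has finite support, its *mean* is $\sum_{\Pr}\pi(\Pr)\Pr$.

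**Theorem 3.1:** *Let $\mathcal X,\mathcal Y,\mathcal A,L,\mathcal P$ be as in Section 2.*

*(a) There is a Nash equilibrium $(\pi^*,\delta^*)$ of the $\mathcal P$-game in which $\pi^*$ has finite support.*

*(b) Let $(\pi^*,\delta^*)$ be any such equilibrium, and let $\Pr^*$ be the mean of $\pi^*$. Then*

- *(i) $E_{\Pr'}[L_{\delta^*}]=\max_{\Pr\in\mathcal P}E_{\Pr}[L_{\delta^*}]$ for each $\Pr'$ in the support of $\pi^*$;*
- *(ii) we have*
$$\begin{aligned}
E_{\Pr^*}[L_{\delta^*}]&=\min_{\delta\in\mathcal D}E_{\Pr^*}[L_\delta]\\
&=\max_{\Pr\in\operatorname{conv}\mathcal P}\ \min_{\delta\in\mathcal D}E_{\Pr}[L_\delta]\\
&=\min_{\delta\in\mathcal D}\ \max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta]\\
&=\max_{\Pr\in\mathcal P}E_{\Pr}[L_{\delta^*}].
\end{aligned}$$

*(c) In (b)(ii), $\operatorname{conv}\mathcal P$ can be replaced by $\mathcal P$ if and only if the bookie's strategy is a point mass in some equilibrium. In particular, it can be replaced when $\mathcal P$ is convex.*

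Parts (a) and (b) are GH's theorem, with one change: they write $\mathcal P$ where we write $\operatorname{conv}\mathcal P$. Their proof of that line uses $\max_{\Pr\in\mathcal P}B(\Pr)\ge B(\Pr^*)$, although $\Pr^*$ may lie outside $\mathcal P$. The next example shows that a change is unavoidable. By part (c), we obtain the published statement in every case in which it is true.

**Example 3.2:** Let $\mathcal X$ be a singleton, let $\mathcal Y=\mathcal A=\{0,1\}$, and let $L(y,a)=|y-a|$. Let $\mathcal P$ consist of the two point masses. An agent who knew the distribution would lose nothing, so $\max_{\Pr\in\mathcal P}\min_\delta E_{\Pr}[L_\delta]=0$. But playing 1 with probability $t$ has worst-case loss $\max(t,1-t)$, so $\min_\delta\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta]=1/2$. ∎

The example also contains the idea of the proof. The bookie's two choices give the lines $t$ and $1-t$. At every $t$, one of them is at least $V=1/2$. At some $t$, the rising line and the falling line are both at least $V$. Their horizontal mixture is then at least $V$ everywhere. In general, we repeat this step until all the deterministic rules have been dealt with.

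GH also study the *$\mathcal P$-$x$-game*, in which the bookie moves after $X=x$ has been observed. He then selects from
$$\mathcal P\mid X=x\ =\ \{\Pr(\cdot\mid X=x):\Pr\in\mathcal P,\ \Pr(X=x)>0\}.$$
Their theorem about this game (Theorem 3.2 in their numbering) follows at once, provided that this set is closed.

**Corollary 3.3:** *If $\mathcal P\mid X=x$ is nonempty and closed, then Theorem 3.1 holds for the $\mathcal P$-$x$-game, with $\mathcal P\mid X=x$ in place of $\mathcal P$.*

The hypothesis holds, for instance, if every member of $\mathcal P$ gives $X=x$ positive probability, since conditioning is then continuous on $\mathcal P$. GH do not assume that $\mathcal P\mid X=x$ is closed, but without some such assumption there may be no equilibrium.

**Example 3.4:** Let $\mathcal X=\mathcal Y=\{0,1\}$ and $L(y,a)=y$. For $s\in[0,1]$, let $\Pr_s$ give probabilities $s^2$, $s(1-s)$, and $1-s$ to $(0,0)$, $(0,1)$, and $(1,0)$. The set $\mathcal P=\{\Pr_s:s\in[0,1]\}$ is closed. After $X=0$ is observed, the bookie must take $s>0$, and his expected gain is $1-s$. He has no best strategy. ∎

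## 4 Discussion

We have obtained the equilibrium and its finite support from the same induction. This is not because the $\mathcal P$-game is an easy special case. Theorem 3.1 implies both von Neumann's minimax theorem and the closedness of $\operatorname{conv}\mathcal P$, so every proof of it has to deliver both.

To see this, let $\mathcal X$ be a singleton. If $\mathcal P$ consists of the point masses, we have an arbitrary matrix game. For general $\mathcal P$, take $z$ in the closure of $\operatorname{conv}\mathcal P$, and set
$$\mathcal A=\mathcal Y\times\{-1,1\},\qquad L(y,(j,\sigma))=\sigma\,(\mathbf 1_{y=j}-z(j)).$$
Every rule has expected loss 0 under $z$, so $V\ge0$. Then $B(\Pr^*)=V\ge0$ says that $\pm(\Pr^*(j)-z(j))\ge0$ for all $j$. Hence $z=\Pr^*\in\operatorname{conv}\mathcal P$.

What the argument gives up is a good bound on the size of the support, about which the theorem makes no claim. With $N=|\mathcal A|^{|\mathcal X|}$ deterministic rules, it uses at most $2^{N-1}$ distributions. A reader who wants the bound $|\mathcal X\times\mathcal Y|$ that appears in GH's proof can apply Carathéodory's theorem to $\Pr^*$ afterwards.

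## A Proofs

Say that a distribution $q$ *punishes* a rule $\delta$ if $E_q[L_\delta]\ge V$. Let $\mathcal P_1=\mathcal P$, and let $\mathcal P_{k+1}$ consist of the mixtures of two (possibly equal) members of $\mathcal P_k$. Each $\mathcal P_k$ is contained in $\operatorname{conv}\mathcal P$. Each is also compact, since $\mathcal P_{k+1}$ is a continuous image of $[0,1]\times\mathcal P_k\times\mathcal P_k$.

**Lemma A.1:** *For any $k\ge1$ decision rules, some member of $\mathcal P_k$ punishes them all.*

**Proof:** For $k=1$, this holds by the definition of $V$. Assume it for $k$, and consider $k+1$ rules $\delta_1,\dots,\delta_{k-1},\alpha,\beta$. Let $\mathcal Q$ be the compact set of members of $\mathcal P_k$ that punish $\delta_1,\dots,\delta_{k-1}$. Each distribution $q$ determines a line
$$f_q(t)=E_q[L_{(1-t)\alpha+t\beta}],\qquad 0\le t\le1,$$
and mixing distributions mixes their lines. It suffices to find a mixture $r$ of two members of $\mathcal Q$ with $f_r\ge V$ on $[0,1]$, for then $r$ lies in $\mathcal P_{k+1}$ and punishes all $k+1$ rules. Define
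$$\begin{aligned}
T^+&=\{t\in[0,1]: f_q(t)\ge V\text{ for some }q\in\mathcal Q\text{ whose line has slope}\ge0\},\\
T^-&=\{t\in[0,1]: f_q(t)\ge V\text{ for some }q\in\mathcal Q\text{ whose line has slope}\le0\}.
\end{aligned}$$
These sets are closed, being projections of compact subsets of $\mathcal Q\times[0,1]$. They cover $[0,1]$, by the induction hypothesis for the $k$ rules $\delta_1,\dots,\delta_{k-1},(1-t)\alpha+t\beta$.

If $0\in T^+$ or $1\in T^-$, the witness $q$ has $f_q\ge V$ throughout, and we take $r=q$. Otherwise $0\in T^-$ and $1\in T^+$. Since $[0,1]$ is connected, some $t$ then lies in both sets. It has one witness of slope $\ge0$ and one of slope $\le0$, so some mixture $r$ of the two has slope 0. Then $f_r$ is constant, and $f_r(t)\ge V$. ∎

The lemma is the only substantial step. What remains is to unwind the definition of equilibrium.

**Proof of Theorem 3.1:** For all $q\in\operatorname{conv}\mathcal P$ and $\delta\in\mathcal D$,
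$$B(q)\le E_q[L_\delta]\le W(\delta).\tag{1}$$
If $\pi$ has finite support and mean $q$, the middle term is the expected payment under $(\pi,\delta)$. The left term is the least that the agent can pay against $\pi$, and the right term is the most that the bookie can gain against $\delta$. So $(\pi,\delta)$ is an equilibrium exactly when both inequalities are equalities, that is, when
$$B(q)\ge W(\delta).\tag{2}$$

For (a), apply Lemma A.1 to the finitely many deterministic rules. This gives a finitely supported $\pi^*$ whose mean $\Pr^*$ punishes them all. Since $B(\Pr^*)$ is attained by a deterministic rule, $B(\Pr^*)\ge V$. Choose $\delta^*$ with $W(\delta^*)=V$. By (2), $(\pi^*,\delta^*)$ is an equilibrium.

For (b), let $(\pi^*,\delta^*)$ be any equilibrium with finite support, so that
$$B({\Pr}^*)=E_{\Pr^*}[L_{\delta^*}]=W(\delta^*).$$
The numbers $E_{\Pr'}[L_{\delta^*}]$, for $\Pr'$ in the support of $\pi^*$, are at most $W(\delta^*)$ and have $\pi^*$-average $W(\delta^*)$. So they all equal $W(\delta^*)$, which is (i). By (1), for all $q\in\operatorname{conv}\mathcal P$ and $\delta\in\mathcal D$,
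$$B(q)\le W(\delta^*)=B({\Pr}^*)\le W(\delta).$$
Thus $\Pr^*$ maximizes $B$ on $\operatorname{conv}\mathcal P$, and $\delta^*$ minimizes $W$. This gives (ii), with common value $V$.

For (c), the replacement is valid exactly when some $q\in\mathcal P$ has $B(q)=V$. If there is such a $q$, then by (2) the point mass at $q$ forms an equilibrium with any minimax-optimal rule. Conversely, if the point mass at $q$ is part of an equilibrium, then $B(q)=V$ by (b). Finally, if $\mathcal P$ is convex, then $\operatorname{conv}\mathcal P=\mathcal P$. ∎

**Proof of Corollary 3.3:** Apply Theorem 3.1 to the closed set $\mathcal P\mid X=x$. All its members give $X=x$ probability 1, so the expected loss of $\delta$ depends only on $\delta(x)$, and the resulting game is the $\mathcal P$-$x$-game. ∎
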